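\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\plimsup}{\mathop{\text{\rm p-limsup}}}

\title{The Number of Auxiliary Random Variables in Formulas for the
Rate-Distortion Region of Tree-Structured Successive Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{SUMMARY}
We study successive refinement in which a description may be refined in
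several alternative ways, so that the encoders form a rooted forest. A formula
for the rate-distortion region is a fixed finite list of linear inequalities
in rates and information quantities whose union over test channels gives the
region for all finite alphabets and all distortion measures. If the forest has
$b\ge1$ branching nodes, we prove that every information-spectrum formula for
general sources has at least $\log_2(b+3)-1$ auxiliary random variables. The
same bound holds for single-letter formulas for memoryless sources, provided
that every inequality involves a rate. We also construct formulas of both
kinds with $\log_2b+O(\log\log b)$ auxiliary random variables. When no
branching node is an ancestor of another and every inequality involves a rate,
the minimum number is exactly the least $k\ge1$ with
$\binom{k}{\lfloor k/2\rfloor}\ge b$.\par}

\section{Introduction}
In tree-structured successive refinement, an encoder and a decoder are placed
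at each node of a rooted forest. All encoders observe the same source. Each
decoder receives the codewords on the path from a root to its node. A path
with two nodes is the usual successive refinement problem, and a root with two
children contains the network of Gray and Wyner \cite{GW}.

For two stages, Rimoldi \cite{Rim} described the rate-distortion region of a
memoryless source without auxiliary random variables (RVs). Matsuta and
Uyematsu \cite[Theorem 4]{MU} gave a formula for general sources with one
auxiliary RV, and asked whether it is needed \cite[Remark 10]{MU}. Their
auxiliary RV stands for the first codeword. On a forest, the same device uses
one auxiliary RV for each codeword that is refined further. This raises the
question of how many of them can be removed by \emph{any} formula.

Auxiliary RVs have been eliminated from particular expressions, for example by
Wang et al.\ \cite{WCZCP}. In the other direction, the work of G\'acs and
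K\"orner \cite{GK} and of Muchnik \cite{Muc} shows that the entropies of a
pair of RVs do not determine its common information. Hence the Gray--Wyner
network needs one auxiliary RV. The information carried by extensions of a
pair by one RV is studied in \cite{LE1,MR}. The general notion of a
single-letter formula was discussed by K\"orner \cite{Kor}, and Li \cite{Li}
classified such formulas by quantifier alternation. We know of no earlier
lower bound larger than one on the number of auxiliary RVs for these networks.

In this paper, we show that the answer is governed by the number $b$ of nodes
with at least two children. We consider formulas made of finitely many linear
inequalities which are valid for all finite alphabets. For $b\ge1$, a general
formula needs at least $\log_2(b+3)-1$ auxiliary RVs, even if it has side
constraints on the information spectrum. So does a single-letter formula
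without side constraints. Thus no bounded number of auxiliary RVs serves all
forests. On the other hand, $\log_2b+O(\log\log b)$ auxiliary RVs suffice,
which is exponentially fewer than superposition coding uses. For formulas
without side constraints and forests with pairwise incomparable branching
nodes, the bounds meet at a number given by Sperner's theorem. For $b=0$ our
formula is the information-spectrum version of Rimoldi's, and has no auxiliary
RV.

The logarithm appears because a formula with $k$ auxiliary RVs can refer to
$2^k$ subsets of them. By secret sharing, different subsets can represent
different codewords. For the lower bound, we construct a source for which each
subset can serve at most one branching node. At a node that is not served, we
modify the source so that the required rates change much more than any joint
entropy does.

Section~\ref{sec:pre} defines the problem and the class of formulas.
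Section~\ref{sec:upper} gives the formula with few auxiliary RVs.
Section~\ref{sec:twist} constructs the source and its modification.
Section~\ref{sec:lower} derives the lower bounds, and
Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}
All alphabets are finite, and logarithms are to the base 2. We write
$[1:k]=\{1,\dots,k\}$, $U_T=(U_t)_{t\in T}$, and $\one$ for the all-one
vector. For RVs $S,Z,X$, let
\[
\imath(S|Z)=-\log P_{S|Z}(S|Z),\qquad
\imath(X;S|Z)=\imath(X|Z)-\imath(X|S,Z).
\]
We use two elementary facts (cf.\ \cite{Han}), in which $x\ge0$.
\begin{itemize}
\item[(F1)] Suppose that, on some event, $S$ has at most $J$ possible values
for each value of $Z$. Then the probability that this event occurs and
$\imath(S|Z)>\log J+x$ is at most $2^{-x}$.
\item[(F2)] $\Pr\{\imath(S|Z,Z')>\imath(S|Z)+x\}\le2^{-x}$.
\end{itemize}
By (F1), $\imath(S|Z)/n$ is uniformly integrable when $S$ takes $2^{O(n)}$
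values. The abbreviation w.h.p.\ means with probability tending to one as
$n\to\infty$. We put
\[
s(b)=\min\Bigl\{k\ge1:\binom{k}{\lfloor k/2\rfloor}\ge b\Bigr\}.
\]
By Sperner's theorem \cite{Spe}, $[1:k]$ has $b\ge1$ nonempty subsets, none
containing another, if and only if $k\ge s(b)$. As $b\to\infty$, we have
$s(b)=\log b+\frac12\log\log b+O(1)$.

Let $\cN$ be a rooted forest with $N$ nodes. We add a formal node
$o\notin\cN$ as the parent of all roots. The parent of $v$ is $p(v)$. We write
$u\preceq v$ if $u$ is $v$ or an ancestor of $v$, and
$(u,v]=\{w:u\prec w\preceq v\}$. A node of $\cN$ is \emph{branching} if it has
at least two children. Let $q(v)$ be the last branching node strictly before
$v$, with $q(v)=o$ if there is none. Let $b$ be the number of branching nodes,
and $b_0$ the number of those with no branching node below them.

A general source is a sequence $\bfX=\{X^n\}$ of RVs on $\cX^n$. Encoder $v$
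maps $X^n$ to one of $M_v^{(n)}$ codewords. Decoder $v$ maps the codewords of
the nodes in $(o,v]$ to $\hat Y_v^n\in\cY_v^n$. Distortion is measured by
functions $d_v^{(n)}:\cX^n\times\cY_v^n\to[0,\infty)$. As in \cite{MU}, we use
the maximum-distortion criterion, and $\plimsup$ denotes the limit superior in
probability.

\begin{defn}
A pair $(R,D)$ of nonnegative vectors is \emph{achievable} if some sequence of
codes satisfies, for every $v\in\cN$,
\[
\limsup_{n\to\infty}\tfrac1n\log M_v^{(n)}\le R_v,\qquad
\plimsup_{n\to\infty}d_v^{(n)}(X^n,\hat Y_v^n)\le D_v .
\]
The set of achievable pairs is denoted by $\cR(\bfX)$. It is closed, by a
diagonal argument.
\end{defn}

For a tuple $\Xi=(X,(Y_v)_{v\in\cN},U_1,\dots,U_k)$, let $\imath(\Xi)$ be the
vector of the self-informations $\imath(S)$ of all subtuples $S$. Its
expectation $h(\Xi)$ is the vector of joint entropies.

\begin{defn}\label{def:formula}
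A \emph{formula with $k$ auxiliary RVs} is a finite list of pairs $(a_j,c_j)$,
where $a_j\in\mathbb R_{\ge0}^{\cN}$ and $c_j$ is a real vector indexed by the
subtuples. A pair with $a_j=0$ is a \emph{side constraint}. A formula without
side constraints is \emph{plain}.

It is a \emph{general formula} for $\cN$ if the following holds for all
$\cX,(\cY_v)$ and all sets $\cU$ that are large enough in terms of these
alphabets. For every general source and all distortion measures, $\cR(\bfX)$
is the closure of the set of nonnegative $(R,D)$ for which there are tuples
$\Xi^n=(X^n,(Y_v^n),(U_t^n))$, with $Y_v^n\in\cY_v^n$ and $U_t^n\in\cU^n$,
such that
\[
a_j\cdot R\ge\plimsup_{n\to\infty}\tfrac1n\,c_j\cdot\imath(\Xi^n),\qquad
D_v\ge\plimsup_{n\to\infty}d_v^{(n)}(X^n,Y_v^n)\qquad\forall j,v.
\]

It is a \emph{single-letter formula} for $\cN$ if the following holds for
every stationary memoryless source with generic RV $X$ and all additive
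distortion measures. The region $\cR(\bfX)$ is the closure of the set of
nonnegative $(R,D)$ for which there is a tuple $\Xi$, with auxiliary alphabets
of any finite size, such that
\[
a_j\cdot R\ge c_j\cdot h(\Xi),\qquad D_v\ge\mathrm E[d_v(X,Y_v)]
\qquad\forall j,v.
\]
\end{defn}

The regions in \cite{Rim,GW} have the form of plain single-letter formulas,
and \cite[Theorem 4]{MU} is a plain general formula with $k=1$. Side
constraints in a general formula can require that a spectral conditional
entropy rate or mutual information rate vanish. These are the asymptotic forms
of functional dependence and of a Markov chain.

\section{A Formula with Few Auxiliary RVs}\label{sec:upper}
We first assign subsets of the auxiliary RVs to the branching nodes.

\begin{defn}
A \emph{labeling of size $k$} gives each branching node a family of nonempty
subsets of $[1:k]$, called its \emph{keys}. Let $\omega(S)$ be the set of
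nodes that have a key contained in $S$. The labeling also specifies, for each
branching $v$, sets
\[
T_{q(v)}=S_{v,0},\ S_{v,1},\ \dots,\ S_{v,\tau_v}=T_v\qquad(T_o=\emptyset)
\]
such that $\omega(T_v)=\{v\}$ and
\begin{align*}
\omega(S_{v,i})=\omega(S_{v,i-1}\cup S_{v,i})&=\{q(v)\}\setminus\{o\}
\quad(1\le i<\tau_v),\\
\omega(S_{v,\tau_v-1}\cup T_v)&=\{q(v),v\}\setminus\{o\}.
\end{align*}
\end{defn}

\begin{lem}\label{lem:label}
Let $b\ge1$ and $\beta=\lceil\log b\rceil$. There is a labeling of size
$\beta+2s(3(\beta+1)^3)$. If $b_0=b$, there is one of size $s(b)$.
\end{lem}
\begin{proof}
If $b_0=b$, take nonempty sets $T_v$, none containing another. Let $T_v$ be
the only key of $v$, and let $\tau_v=1$.

In general, the branching nodes form a forest with parent map $q$. List its
nodes in preorder, always visiting a largest child subtree last. Call a node
\emph{open} at a cut of this list if it lies before the cut and has a child
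after the cut. Every open node is an ancestor of the first node $x$ after the
cut. For an open node other than the parent of $x$, the child leading to $x$
is not the last child, so its subtree has at most half the size. Hence at most
$\beta+1$ nodes are open at any cut.

Write the positions in the list as $\beta$-bit addresses. If $q(v)\ne o$, join
the address of $q(v)$ to that of $v$ by the path in the binary tree of
prefixes. We say that $q(v)$ \emph{visits} all prefixes on this path except
the last one. Every branching node also visits its own address, and it is the
only visitor there. Suppose that $u$ visits a shorter prefix $\sigma$. Then
$\sigma0$ or $\sigma1$ is a prefix of exactly one end of the path. So $u$ is
open at one of the three cuts bounding the address intervals of $\sigma0$ and
$\sigma1$. Thus a prefix has at most $3(\beta+1)$ visitors, and we number
them.

The \emph{tag} of a visit to $\sigma$ consists of the length $|\sigma|$, the
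number of ones in $\sigma$ (as in a Berger code \cite{Ber}), and the number of
the visitor. There are at most $3(\beta+1)^3$ tags. Take as ground set
$[1:\beta]$ together with two further disjoint registers of size
$s(3(\beta+1)^3)$. In each register, represent the tags by nonempty sets, none
containing another. Each visit gives the visitor a key, which consists of the
positions of the ones in $\sigma$ and the set representing the tag in register
$|\sigma|\bmod2$. Let $T_v$ be the key at the address of $v$. Let the sets
$S_{v,i}$ be the keys of $q(v)$ along the path, followed by $T_v$. If
$q(v)=o$, let $\tau_v=1$.

Two consecutive keys use different registers, and one of their prefixes
extends the other. A key contained in their union must therefore have the same
tag as one of them. Its prefix then has the same length and the same number of
ones as that key's prefix, and has no one in any other position. So it is the
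key of the same visit. In the same way, no key contains the key of another
visit. This gives the required values of $\omega$.
\end{proof}

Put $\bar Y_w=(Y_u)_{u\in(q(w),w]}$, and put $\tau_w=0$ if $w$ is not
branching.

\begin{thm}[Upper bound]\label{thm:upper}
For any labeling of size $k$, the inequalities
\begin{equation}\label{eq:formula}
\sum_{u\in(q(w),w]}R_u\ \ge\ I(X;\bar Y_w|U_{T_{q(w)}})
+\sum_{i=1}^{\tau_w}I(X;U_{S_{w,i}}|U_{S_{w,i-1}},\bar Y_w),\qquad w\in\cN,
\end{equation}
form a plain formula with $k$ auxiliary RVs. It is both a general formula and
a single-letter formula for $\cN$. If $b=0$, one can take $k=0$.
\end{thm}

\subsection{Direct Part}
We use channel simulation by rejection sampling; see \cite{HJMR,LE2} for this
approach to coding. Suppose that $(R,D)$ and $\{\Xi^n\}$ satisfy the general
version of \eqref{eq:formula}. We omit the superscript $n$.

Each node $w$ performs \emph{steps}, and step $j$ generates an RV $V_j$ from
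an RV $Z_j$. The first step at $w$ generates $Y_w$ from $U_{T_{q(w)}}$ and the
$Y_u$ with $q(w)\prec u\prec w$. The next $\tau_w$ steps generate
$U_{S_{w,i}}$ from $(U_{S_{w,i-1}},\bar Y_w)$. Each $Z_j$ is empty or is a
part of $(Z_{j'},V_{j'})$, where $j'$ is the preceding step on the path from
the root. The information density on the right of \eqref{eq:formula} is the
sum of $\imath(X;V_j|Z_j)$ over the steps of the nodes in $(q(w),w]$.

Let $\Lambda_j=\lceil\imath(X;V_j|Z_j)\rceil$ and $\Lambda=(\Lambda_j)$. By
(F1), $\Lambda$ lies w.h.p.\ in a box of side $O(n)$, and hence
$\imath(\Lambda|X,Z_j)\le2\sqrt n$ w.h.p. Moreover,
\[
P_{V_j|XZ_j\Lambda}(v|x,z,\lambda)\le
\frac{2^{\lambda_j}}{P_{\Lambda|XZ_j}(\lambda|x,z)}\,P_{V_j|Z_j}(v|z).
\]
For every $j$ and $z$, all terminals share an independent infinite list of
i.i.d.\ samples from $P_{V_j|Z_j}(\cdot|z)$. The encoders, acting together,
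first draw $\Lambda$ given $X$. In step $j$ they draw $V_j$ from
$P_{V_j|XZ_j\Lambda}$ by rejection sampling from the list. By induction, each
$(X,\Lambda,Z_j,V_j)$ has its original distribution. Different steps may
produce different values of the same $U_t$, which does no harm. The accepted
index is geometric, with mean equal to the fraction displayed above. So
w.h.p.\ it has a prefix-free description of at most $\Lambda_j+O(\sqrt n)$
bits.

The paths $(q(w),w]$ ending at a branching node or a leaf partition $\cN$. On
each such path, concatenate the descriptions in order. Cut the resulting
stream into consecutive codewords of $\lceil n(R_u+\delta)\rceil$ bits, where
$\delta>0$, padding or truncating it at the end. Since $\Lambda$ has its
original distribution, \eqref{eq:formula} implies that w.h.p.\ every decoder
$w$ receives all indices up to its own steps, and so recovers $Y_w$. Fixing
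the randomness shows that $(R+\delta\one,D+\delta\one)$ is achievable. Since
$\cR(\bfX)$ is closed, the direct part follows. For the single-letter version,
apply this to i.i.d.\ copies of $\Xi$.

\subsection{Converse Part}
Suppose that we are given $X$, $(Y_v)$, and an RV $V_v$ for each branching $v$
which determines $V_{q(v)}$ and $\bar Y_v$. Here $V_o$ is constant. We use
additive secret sharing \cite{BL}. Regard $V_v$ as an element of a finite
cyclic group. For each key $F$ of $v$, independently split $V_v$ into uniformly
random shares indexed by $F$ whose sum is $V_v$. Let $U_t$ consist of all
shares with index $t$.

Then $U_S$ is equivalent to $(V_v)_{v\in\omega(S)}$ together with noise that
is independent of $(X,(Y_v),(V_v))$. By the definition of a labeling, the
terms with $i<\tau_w$ in \eqref{eq:formula} have density zero. The total
density on the right of \eqref{eq:formula} is therefore
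\begin{equation}\label{eq:collapse}
\imath(X;V_w|V_{q(w)})\ \text{ if $w$ is branching},\qquad
\imath(X;\bar Y_w|V_{q(w)})\ \text{ otherwise}.
\end{equation}

For a general source and a sequence of codes, let $Y_v=\hat Y_v^n$, and let
$V_v$ be the tuple of codewords in $(o,v]$. It takes at most $|\cX|^n$ values,
so a fixed $\cU$ suffices. Now \eqref{eq:collapse} is the conditional
self-information of an RV with at most $\prod_{u\in(q(w),w]}M_u^{(n)}$ values
given $V_{q(w)}$. Thus (F1) gives the required inequalities.

For a memoryless source, let $J$ be independent and uniform on $[1:n]$. Take
$X=X_J$ and $Y_v=\hat Y_{v,J}$, and append $(X^{J-1},J)$ to each $V_v$ with
$v\ne o$. Since $X_J$ is independent of $(X^{J-1},J)$, the chain rule bounds
the expectation of \eqref{eq:collapse} by
$\frac1n\sum_{u\in(q(w),w]}\log M_u^{(n)}$. The distortion measures are
bounded, so $\mathrm E[d_v(X,Y_v)]\le D_v+o(1)$. This proves
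Theorem~\ref{thm:upper}.

\section{Twisting Lemma}\label{sec:twist}
In this section, $b\ge1$. We construct a source and show that, if $k$ is
small, any extension of it by $k$ auxiliary RVs can be imitated by a source
that needs larger rates.

\subsection{The Source}
Call a branching node $v$ \emph{exposed} if $v=q(\ell)$ for some leaf $\ell$.
Enumerate the exposed nodes as $v_1,\dots,v_r$, with ancestors before their
descendants. The $b_0$ lowest branching nodes are exposed. In the forest of
branching nodes, a node that is not exposed has at least two children, so
there are at most $b_0-1$ such nodes. Hence
\begin{equation}\label{eq:r}
r\ge(b+1)/2 .
\end{equation}
For each $i$, choose a leaf $\ell_i$ with $q(\ell_i)=v_i$, and a leaf
$\ell_i'$ that descends from $v_i$ through another child.

The parameters of the source are powers of $1/2$ satisfying
\[
\theta\le\tfrac14,\qquad t_0\le t_1\le\dots\le t_r=\theta^b/2 .
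\]
If $v$ is not a leaf, let $\kappa_v=\theta^{j}$, where $j$ is the number of
branching nodes in $(o,v]$. In particular, $\kappa_o=1$. Let
$\kappa_{\ell_i}=t_i$, and let $\kappa_\ell=t_r$ for all other leaves. Our
ordering ensures that $\kappa_{\ell_i'}\ge t_i$. Put
\[
R_v^*=\kappa_{p(v)}-\kappa_v\in[0,1],\qquad
m_i=R_{v_i}^*/t_i=(\theta^{-1}-1)\kappa_{v_i}/t_i\in\mathbb N .
\]
These parameters and $k$ stay fixed while $n$ tends to infinity through powers
of two. All error terms below are uniform in the distributions involved.

Given functions $G_v:\{0,1\}^n\to\{0,1\}^{nR_v^*}$, let
$W_v=(G_u)_{u\in(o,v]}$. This is a string of $n(1-\kappa_v)$ bits. We also
write $W_v$ for the RV $W_v(X)$.

\begin{lem}\label{lem:random}
For large $n$, there are functions $G_v$ and
$\phi_i:\{0,1\}^n\to\{0,1\}^{nt_i}$ with the following properties.
\begin{enumerate}
\item[(i)] Every value of $W_v$ has between $2^{n\kappa_v-1}$ and
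$2^{n\kappa_v+1}$ preimages.
\item[(ii)] Let $\ell\ne\ell'$ be leaves with last common ancestor $u$,
possibly $u=o$, and let $\rho=\kappa_u-\kappa_\ell-\kappa_{\ell'}\ge0$. For
all sets $\cA,\cB$,
\[
|\{x:W_\ell(x)\in\cA,\ W_{\ell'}(x)\in\cB\}|
\le6|\cA||\cB|2^{-n\rho}+2n(|\cA|+|\cB|).
\]
\item[(iii)] For all $i$, all $w$, and all functions $f,f'$ with values in
$\{0,1\}^{nt_i}$,
\[
|\{x:W_{v_i}(x)=w,\ \phi_i(x)=f(W_{\ell_i}(x))\oplus f'(W_{\ell_i'}(x))\}|
\le6n2^{n(\kappa_{v_i}-t_i)}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Choose all function values independently and uniformly. Each count is then
binomial. Property (i) holds w.h.p.\ by the Chernoff bound. We also use that a
binomial RV with mean $\mu$ is at least $y\ge6\mu$ with probability at most
$(e\mu/y)^y\le2^{-y}$.

In (ii), the mean is at most $|\cA||\cB|2^{-n\rho}$. Summing over the sizes
$a,a'\ge1$ of the two sets bounds the failure probability by
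$\sum_{a,a'}2^{n(a+a')}2^{-2n(a+a')}=o(1)$.

In (iii), the mean is $\mu=2^{n(\kappa_{v_i}-t_i)}$. Only the arguments of
$f$ and $f'$ that extend $w$ matter, and each function has at most $\mu$ of
them. So there are at most $2^{3n\mu}$ triples $(w,f,f')$, and each fails with
probability at most $2^{-6n\mu}$.
\end{proof}

Fix such functions. The \emph{test source} is $X$ uniform on $\{0,1\}^n$,
together with $Y_\ell=W_\ell$ at the leaves and constant $Y_v$ at the other
nodes. Sending $G_v(X)$ at each node reproduces all $Y_v$ with $nR_v^*$ bits
at node $v$.

The next lemma turns (ii) into a statement on self-information. Counting edges
in rectangles in this way goes back to the study of common information
\cite{Muc,CMRSV}.

\begin{lem}\label{lem:two}
In the setting of (ii), put $A=W_\ell$ and $B=W_{\ell'}$. Let $X$ have any
distribution on $\{0,1\}^n$, and let $V$ be any RV. Then w.h.p.\ the following
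implication holds. If $\imath(X|V,A)$ and $\imath(X|V,B)$ both exceed
$2\sqrt n$, then
\begin{equation}\label{eq:two}
\imath(A|V,W_u)\ge n\rho+\imath(X|V,B)-2\sqrt n .
\end{equation}
\end{lem}
\begin{proof}
Let $Z=(V,W_u)$. For a value $z$ and integers $0\le j,j'\le2n$, at most $2^j$
values of $A$ have conditional probability at least $2^{-j}$, and similarly
for $B$ and $j'$. By (ii), at most $(4n+6)2^{\max\{j,j',j+j'-n\rho\}}$ strings
$x$ give such a pair of values. Apply (F1) for every $(j,j')$. Since
$\imath(A|Z),\imath(B|Z)\le2n$ w.h.p., we obtain w.h.p.
\[
\imath(X|Z)\le\max\{\imath(A|Z),\ \imath(B|Z),\
\imath(A|Z)+\imath(B|Z)-n\rho\}+2\sqrt n .
\]
We also have
$\imath(X|Z)=\imath(A|Z)+\imath(X|V,A)=\imath(B|Z)+\imath(X|V,B)$. Under the
hypothesis, the maximum must therefore be its third entry, and \eqref{eq:two}
follows.
\end{proof}

\subsection{Nodes Guarded by Auxiliary RVs}
Let $\Xi$ be any extension of the test source by $U_1,\dots,U_k$. At a sample
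point, we say that $T\subseteq[1:k]$ \emph{guards} $v_i$ if
\begin{align}
\imath(X|U_T,W_{\ell_i})&>3\sqrt n,\label{eq:g1}\\
\imath(W_{\ell_i}|U_T,W_{p(v_i)})&<n(\kappa_{p(v_i)}-t_i-2t_{i-1}).
\label{eq:g2}
\end{align}
Informally, $U_T$ carries information about $W_{\ell_i}$ beyond $W_{p(v_i)}$,
but it does not determine $X$ together with $W_{\ell_i}$. We consider the
condition
\begin{equation}\label{eq:few}
2^k\le r,\qquad\text{or}\qquad t_0=t_r\ \text{ and }\ k<s(b_0).
\end{equation}

\begin{lem}\label{lem:guard}
Under \eqref{eq:few}, w.h.p.\ some $v_i$ is guarded by no set.
\end{lem}
\begin{proof}
By (i), the empty set never satisfies \eqref{eq:g2} for large $n$. We claim
that w.h.p., for all $T\subseteq T'$ and all $i,i'$,
\begin{equation}\label{eq:order}
T\text{ guards }v_i,\quad T'\text{ guards }v_{i'},\quad t_{i'}\le t_{i-1}
\quad\Longrightarrow\quad v_i\preceq v_{i'} .
\end{equation}
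Suppose that the hypotheses hold and $v_i\not\preceq v_{i'}$. Since
$q(\ell_{i'})=v_{i'}$, the leaf $\ell_{i'}$ does not descend from $v_i$. Hence
the last common ancestor $u$ of $\ell_i$ and $\ell_{i'}$ satisfies
$u\preceq p(v_i)$. We discard events of vanishing probability. By
\eqref{eq:g1} and (F2), $\imath(X|U_T,W_{\ell_{i'}})>2\sqrt n$. So
Lemma~\ref{lem:two} and (F1) give, respectively,
\begin{align*}
\imath(W_{\ell_i}|U_T,W_u)&\ge n(\kappa_u-t_i-t_{i-1}),\\
\imath(W_{p(v_i)}|U_T,W_u)&\le n(\kappa_u-\kappa_{p(v_i)})+\sqrt n .
\end{align*}
The difference of the left-hand sides is $\imath(W_{\ell_i}|U_T,W_{p(v_i)})$.
This contradicts \eqref{eq:g2} for large $n$, and proves \eqref{eq:order}.

Now suppose that every $v_i$ is guarded by a set $T^{(i)}$. If $i'<i$, then
$t_{i'}\le t_{i-1}$ and $v_i\not\preceq v_{i'}$, so $T^{(i)}\ne T^{(i')}$.
Thus $r\le2^k-1$. If $t_0=t_r$, then \eqref{eq:order} also shows that none of
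the sets of the $b_0$ lowest branching nodes contains another. Thus
$k\ge s(b_0)$. Either case of \eqref{eq:few} is contradicted.
\end{proof}

\subsection{The Twist}
Fix $i$, and abbreviate
\begin{gather*}
v=v_i,\quad A=W_{\ell_i},\quad B=W_{\ell_i'},\quad\phi=\phi_i,\quad m=m_i,\\
\kappa=\kappa_v,\quad\eta=t_i,\quad\eta'=\kappa_{\ell_i'},\quad
K=2\kappa/\eta,\quad\psi=K(\eta+\eta')-\kappa .
\end{gather*}
For $x^*=(x_0,\dots,x_m)\in(\{0,1\}^n)^{m+1}$, let
$A^*=(A(x_0),\dots,A(x_m))$, and define $B^*$ likewise. The string $A(x_0)$
contains $G_v(x_0)$, which we split into blocks $F_1,\dots,F_m$ of $n\eta$
bits. The \emph{twist} $\tilde A$ is obtained from $A^*$ by replacing each
$F_j$ with $F_j\oplus\phi(x_j)$.

For functions $f,g$ on a finite set, define
\[
\Psi(f,g)=\max_{P_S}\{KH(S|f(S))+KH(S|g(S))-H(S)\}.
\]
By averaging, $\Psi$ also bounds the same expression conditioned on any
further RV. It is subadditive over Cartesian products. Indeed,
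$H(S_1,S_2|f_1(S_1),f_2(S_2))\le H(S_1|f_1(S_1))+H(S_2|f_2(S_2),S_1)$, while
$H(S_1,S_2)=H(S_1)+H(S_2|S_1)$.

\begin{lem}\label{lem:psi}
We have
\begin{align*}
\Psi(A^*,B^*)&\le(m+1)n\psi+o(n),\\
\Psi(\tilde A,B^*)&\le(m+1)n\psi-\tfrac12(\theta^{-1}-3)n\kappa+o(n).
\end{align*}
\end{lem}
\begin{proof}
Let $X$ have any distribution on $\{0,1\}^n$. Put
$\zeta=n(\eta+\eta')-\imath(X|A)-\imath(X|B)$. By (i),
$\mathrm E[\zeta]\ge-2$. By (i) and (F1), w.h.p.\ $\imath(X|A)\le n\eta+o(n)$
and $\imath(X|B)\le n\eta'+o(n)$. If one of these two quantities is at most
$2\sqrt n$, then $\zeta\ge n\eta-o(n)$, because $\eta'\ge\eta$. Otherwise,
Lemma~\ref{lem:two} with constant $V$ gives
$\imath(X|W_v)\ge n\kappa-\zeta-2\sqrt n$. In both cases
$\imath(X|W_v)\ge n\kappa-(\kappa/\eta)\zeta-o(n)$. Uniform integrability
yields
\begin{equation}\label{eq:pin}
H(X)\ge H(X|W_v)\ge n\kappa-(\kappa/\eta)\mathrm E[\zeta]-o(n).
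\end{equation}
Hence $\Psi(A,B)\le n\psi+o(n)$, and subadditivity gives the first bound.

Next let $(X,F)$ have any distribution on $\{0,1\}^n\times\{0,1\}^{n\eta}$.
Put $F'=F\oplus\phi(X)$ and
\[
\varepsilon=n(\eta+\eta')-H(X|A,F')-H(X|B,F)\ge\mathrm E[\zeta]\ge-2 .
\]
The chain rule gives $H(F'|A)=H(F|X)+H(X|A)-H(X|A,F')$, and a similar identity
for $H(F|B)$. Therefore
\begin{equation}\label{eq:F}
H(F'|A)+H(F|B)\le2H(F|X)+\varepsilon+2 .
\end{equation}
Let $\Gamma'$ be the rank of $F'$ when its values are listed in decreasing
order of probability given $A$. Then $\log\Gamma'\le\imath(F'|A)$. Comparison
with the distribution proportional to $1/j$ on $[1:2^n]$ gives
$H(\Gamma')\le H(F'|A)+\log(n+1)$. Define $\Gamma$ in the same way for $F$
given $B$. Once $(\Gamma,\Gamma')$ is fixed, $\phi(X)=F'\oplus F$ is the sum
of a fixed function of $A$ and a fixed function of $B$. By (iii) and
\eqref{eq:F},
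\begin{align*}
H(X|W_v)&\le H(X|W_v,\Gamma,\Gamma')+H(\Gamma)+H(\Gamma')\\
&\le n(\kappa-\eta)+2H(F|X)+\varepsilon+o(n).
\end{align*}
Comparing with \eqref{eq:pin} and using $\kappa/\eta\ge1$, we get
$H(F|X)\ge n\eta/2-(\kappa/\eta)\varepsilon-o(n)$. Adding \eqref{eq:pin} gives
$H(X,F)\ge n\kappa+n\eta/2-K\varepsilon-o(n)$. Thus, as functions of $(X,F)$,
\begin{equation}\label{eq:gadget}
\Psi\bigl((A,F'),(B,F)\bigr)\le n(\psi-\eta/2)+o(n).
\end{equation}

Finally, let $X^*$ have any distribution, and put $S=(X_j,F_j)_{j=1}^m$. Then
$H(X^*)\ge H(S)$. The pair $(S,\tilde A)$ determines $A(X_0)$, and $B^*$
determines $B(X_0)$. So (i) gives
\begin{align*}
H(X^*|\tilde A)&\le
H\bigl(S\,\big|\,(A(X_j),F_j\oplus\phi(X_j))_{j=1}^m\bigr)+n\eta+1,\\
H(X^*|B^*)&\le H\bigl(S\,\big|\,(B(X_j),F_j)_{j=1}^m\bigr)+n\eta'+1 .
\end{align*}
By subadditivity and \eqref{eq:gadget},
$\Psi(\tilde A,B^*)\le mn(\psi-\eta/2)+n(\psi+\kappa)+o(n)$. This is the
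second bound, since $m\eta=(\theta^{-1}-1)\kappa$.
\end{proof}

Call a tuple \emph{deterministic} if each $Y_u$ is a function $g_u(X)$. Call a
rate vector $R$ \emph{sufficient} for such a tuple if $(R,0)$ is achievable
for the memoryless source $X$ with the additive distortion measures generated
by the indicators of $\{y\ne g_u(x)\}$. Let
\[
\gamma=1/(2r\,2^{2^k}),\qquad\pi_i=\gamma^{m_i+1}.
\]

\begin{lem}[Twisting lemma]\label{lem:twist}
Assume \eqref{eq:few}, and let an extension $\Xi$ of the test source by $k$
auxiliary RVs be given for infinitely many $n$. Then there is an index $i$
such that, for infinitely many $n$, there are $\pi\in[\pi_i,1]$ and a
deterministic tuple $\Xi'$ with the following properties.
\begin{enumerate}
\item[(a)] $\|h(\Xi')-(m_i+1)h(\Xi)\|_\infty\le2\pi t_{i-1}n+o(n)$.
\item[(b)] If $\xi\ge0$ and $(m_i+1)nR^*+\xi\one$ is sufficient for $\Xi'$,
then
\[
\xi\ge\frac{\theta^{-1}-3}{8N}\,\pi t_in-o(n).
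\]
\item[(c)] The alphabets of $\Xi'$ are the $(m_i+1)$-th powers of those of
$\Xi$, except that the source has one additional bit.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:guard} and the pigeonhole principle, for large $n$ there are
an index $i$ and an event $\cE$ with $\Pr\{\cE\}\ge\gamma$ such that, for each
$T$, either \eqref{eq:g1} fails throughout $\cE$ or \eqref{eq:g2} fails
throughout $\cE$. Pass to a subsequence on which $i$ is constant, and use the
abbreviations above.

Take $m+1$ independent copies of $\Xi$, indexed by $0,\dots,m$. A star denotes
the tuple of all copies of a component. Let $Q=1$ if $\cE$ occurs in every
copy, and $Q=0$ otherwise. Put $\pi=\Pr\{Q=1\}$. Define $X'=(X^*,Q)$,
$U_t'=U_t^*$, and $Y_u'=Y_u^*$ for $u\ne\ell_i$. Define $Y'_{\ell_i}=A'$,
where $A'=\tilde A$ if $Q=1$ and $A'=A^*$ if $Q=0$. This tuple is
deterministic and satisfies (c).

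\emph{Proof of (a).} The entropy of a subtuple containing $X'$ differs from
that of the corresponding copies by at most one. There is no difference for a
subtuple containing neither $X'$ nor $A'$. It remains to compare $H(A',V^*)$
with $H(A^*,V^*)$, where $V$ consists of some $U_T$ and some $Y_u$ with
$u\ne\ell_i$. Conditioning on $Q$ changes each entropy by at most one. So it
suffices to prove
\begin{equation}\label{eq:compare}
|H(\tilde A,V^*|Q=1)-H(A^*,V^*|Q=1)|\le2t_{i-1}n+o(n).
\end{equation}
Given $Q=1$, the copies are independent, and each is conditioned on $\cE$.

Suppose that $V$ contains $Y_\ell$ for another leaf $\ell$, or that
\eqref{eq:g1} fails throughout $\cE$. Then, on $\cE$, the pair $(V,A)$ leaves
at most $2^{o(n)}$ possible values of $X$; in the first case this follows from
(ii). Thus appending $X_1,\dots,X_m$ changes either entropy in
\eqref{eq:compare} by $o(n)$. After this, the two tuples determine each other,
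and \eqref{eq:compare} follows.

Otherwise, $V$ is equivalent to $U_T$, and \eqref{eq:g2} fails throughout
$\cE$. Both tuples consist of
\[
Z=(V^*,A(X_1),\dots,A(X_m),W_{p(v)}(X_0))
\]
and a string of $n(\kappa_{p(v)}-\eta)$ bits. The entropy of either string
given $Z$ is at most its length. By conditioning further on $X_1,\dots,X_m$,
it is at least
\begin{align*}
H(A|U_T,W_{p(v)},\cE)
&\ge\mathrm E[\imath(A|U_T,W_{p(v)})\,|\,\cE]-\log(1/\gamma)\\
&\ge n(\kappa_{p(v)}-\eta-2t_{i-1})-\log(1/\gamma).
\end{align*}
The first inequality holds because the law conditioned on $\cE$ has relative
entropy at most $\log(1/\gamma)$ with respect to the original law. This proves
\eqref{eq:compare}.

\emph{Proof of (b).} Consider codes of blocklength $J\to\infty$ for the
memoryless source $X'$. Let $C$ consist of $Q^J$ and the codewords in $(o,v]$.
Since $A'$ and $B^*$ are functions of $X'$, subadditivity of $\Psi$ given $C$
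yields
\begin{multline*}
(2K-1)H(X'^J|C)-KH(A'^J|C)-KH(B^{*J}|C)\\
\le J\{(1-\pi)\Psi(A^*,B^*)+\pi\Psi(\tilde A,B^*)\}.
\end{multline*}
We have $H(X'|Q)\ge(m+1)n-1$. The rate constraints and Fano's inequality,
applied letter by letter, give the following bounds up to terms that vanish as
$J\to\infty$:
\begin{align*}
H(X'^J|C)/J&\ge(m+1)n\kappa-1-\xi\,|(o,v]|,\\
H(A'^J|C)/J&\le(m+1)n(\kappa-\eta)+\xi\,|(v,\ell_i]|,\\
H(B^{*J}|C)/J&\le(m+1)n(\kappa-\eta')+\xi\,|(v,\ell_i']|.
\end{align*}
The three paths are disjoint, and
$(2K-1)\kappa-K(\kappa-\eta)-K(\kappa-\eta')=\psi$. Letting $J\to\infty$ and
using Lemma~\ref{lem:psi}, we obtain
$2KN\xi\ge\frac12(\theta^{-1}-3)\pi n\kappa-o(n)$. Substituting
$K=2\kappa/t_i$ gives (b).
\end{proof}

\begin{rem}
Hiding a twist from a bounded number of variables is also the idea behind the
lower bound of Cai, F\"urer, and Immerman \cite{CFI} in finite model theory.
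Here the variables are arbitrary RVs, and they are chosen after the source.
\end{rem}

\section{Lower Bounds on the Number of Auxiliary RVs}\label{sec:lower}
The next theorem is our main result.

\begin{thm}[Lower bound]\label{thm:lower}
Let $b\ge1$.
\begin{enumerate}
\item[1)] Every plain single-letter formula and every plain general formula
for $\cN$ has
\[
k\ge\max\{\log(b+3)-1,\ s(b_0)\}.
\]
\item[2)] Every general formula for $\cN$, with or without side constraints,
has $k\ge\log(b+3)-1$.
\end{enumerate}
\end{thm}

By \eqref{eq:r}, the inequality $k<\log(b+3)-1$ implies $2^k\le r$.

Both parts start from the following observation. For either kind of formula
and any parameters of the test source, there are extensions $\Xi$ of the test
source, for infinitely many $n$, such that
\begin{equation}\label{eq:complete}
c_j\cdot h(\Xi)\le n\,a_j\cdot R^*+o(n)\qquad\forall j.
\end{equation}

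For a single-letter formula, regard $X\in\{0,1\}^n$ as one letter. Since
$nR^*$ is sufficient, there are tuples that satisfy the inequalities at rates
arbitrarily close to $nR^*$, and whose reconstructions are wrong with
arbitrarily small probability. Replace these reconstructions by the correct
ones. By Fano's inequality, every joint entropy changes by an arbitrarily
small amount, whatever the auxiliary alphabets are.

For a general formula, regard the test sources as one general source with
$\cX=\cY_v=\{0,1\}$. Pad the reconstructions with zeros, and use a constant
source at the remaining blocklengths. Let the distortion be the indicator of a
block error. Then $(R^*,0)$ is achievable. So the formula provides sequences
of tuples at rates arbitrarily close to $R^*$ and with $D_v<1$, which means
that their error probabilities vanish. Uniform integrability, Fano's
inequality, and a diagonal argument give \eqref{eq:complete}. The set $\cU$
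can be fixed independently of the parameters of the test source.

\subsection{Plain Formulas}
Suppose that part 1) fails. Put $L=\max_j\|c_j\|_1/\|a_j\|_1$. Take $t_0=t_r$,
and take $\theta$ so small that $\theta^{-1}-3>16NL$. Then \eqref{eq:few}
holds. Apply Lemma~\ref{lem:twist} to the extensions in \eqref{eq:complete}.
By (a), we have $a_j\cdot R\ge c_j\cdot h(\Xi')$ for all $j$ at
\[
R=(m_i+1)nR^*+\xi\one,\qquad\xi=2L\pi t_in+o(n).
\]
Hence $R$ is sufficient for $\Xi'$. For a general formula, this follows by
taking i.i.d.\ copies of $\Xi'$ and using the law of large numbers. Since
$\pi\ge\pi_i>0$, this contradicts (b) for large $n$.

\subsection{General Formulas with Side Constraints}
A violated side constraint cannot be repaired by increasing the rates. We use
the next lemma instead.

\begin{lem}\label{lem:stable}
Fix a general formula, an integer $C\ge1$, and $\Delta>0$. There is $\delta>0$
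with the following property. Let $\nu\in\mathbb N$ and $R\in[0,1]^{\cN}$, and
let $\Xi'$ be a deterministic tuple whose components take at most $2^{C\nu}$
values each. If $c_j\cdot h(\Xi')\le\nu(a_j\cdot R+\delta)$ for all $j$, then
$\nu(R+\Delta\one)$ is sufficient for $\Xi'$.
\end{lem}
\begin{proof}
Otherwise there are counterexamples $(\Xi_l,\nu_l,R^{(l)})$ for $\delta=1/l$.
Along a subsequence, $R^{(l)}$ converges to some $R$. Let $\Xi^n$ consist of
$\lfloor n/\nu_l\rfloor$ independent copies of $\Xi_l$, where $l=l(n)$. Embed
each component in $(\{0,1\}^C)^n$. If $l(n)\to\infty$ slowly enough along the
subsequence, then $\nu_l/n\to0$, and $\imath(\Xi^n)/n-h(\Xi_l)/\nu_l\to0$ in
probability. Thus all inequalities of the formula hold at $R$, including the
side constraints.

Take the indicators of block errors as distortion measures. The formula shows
that there are codes for $\lfloor n/\nu_l\rfloor$ letters of the $l$-th source
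with at most $nR_v+o(n)$ bits at node $v$ and error probability $o(1)$. Fix a
large $n$, and use this code on many consecutive blocks. Each root also sends
one error flag per block, and sends each block on which an error occurs in
full, using at most $Cn$ bits. By the law of large numbers,
$\nu_l(R+o(1)\one)$ is sufficient for $\Xi_l$. For large $n$ this vector is at
most $\nu_l(R^{(l)}+\Delta\one)$, which is a contradiction.
\end{proof}

Now suppose that part 2) fails, so that $2^k\le r$. Fix a set $\cU$ that is
large enough for binary source and reconstruction alphabets. Put
$C=\max\{2,\lceil\log|\cU|\rceil\}$ and $\theta=1/4$. We choose the parameters
in the order $t_r,t_{r-1},\dots,t_0$. Once $t_i$ is chosen, $m_i$ and $\pi_i$
are determined. Let $\delta_i$ be given by Lemma~\ref{lem:stable} for
\[
\Delta_i=\frac{\pi_it_i}{16N(m_i+1)},
\]
and choose $t_{i-1}\le t_i$ such that $2t_{i-1}\max_j\|c_j\|_1<\delta_i$.

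Apply Lemma~\ref{lem:twist} to the extensions in \eqref{eq:complete}. By (a)
and (c), for large $n$ the tuple $\Xi'$ satisfies the hypotheses of
Lemma~\ref{lem:stable} with $\nu=(m_i+1)n$, $R=R^*$, and $\delta=\delta_i$.
Hence $(m_i+1)nR^*+\xi\one$ is sufficient for $\xi=\pi_it_in/(16N)$. But (b)
requires $\xi\ge\pi_it_in/(8N)-o(n)$. This contradiction proves
Theorem~\ref{thm:lower}.

\subsection{The Minimum Number}
Lemma~\ref{lem:label} and Theorems~\ref{thm:upper} and~\ref{thm:lower} give
the following.

\begin{cor}
Consider general formulas, plain general formulas, or plain single-letter
formulas for $\cN$. In each of these classes, the minimum number of auxiliary
RVs is zero if and only if $b=0$. As $b\to\infty$, it equals
$\log b+O(\log\log b)$, uniformly over all forests. In the two plain classes,
it equals $s(b)$ whenever $b_0=b\ge1$.
\end{cor}

For example, take successive refinement with $b+1$ stages, and attach one
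alternative refinement to each of the first $b$ stages. Superposition coding
uses a chain of $b$ auxiliary RVs, whereas the minimum is
$\log b+O(\log\log b)$. For $b$ Gray--Wyner networks fed by one source, plain
formulas need exactly $1,2,3,4,4,4,5$ auxiliary RVs for $b=1,\dots,7$.

\begin{rem}
The lower bounds concern a single union over test channels, and the list of
inequalities may not depend on the alphabets. The memoryless sources in the
proof have large alphabets. We do not prove a bound for single-letter formulas
with side constraints, for exact Markov conditions at each blocklength, or for
expressions with several unions or alternating quantifiers as in \cite{Li}.
\end{rem}

\section{Conclusion}\label{sec:conc}
We have determined how far auxiliary RVs can be removed from the formula for
successive refinement when refinements may branch. For general formulas and
for plain single-letter formulas, a forest with $b$ branching nodes needs
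$\log b+O(\log\log b)$ of them. For plain formulas and pairwise incomparable
branching nodes, the number is exactly $s(b)$. The exact number for other
forests, and the effect of side constraints in single-letter formulas, remain
open.

\begin{thebibliography}{99}
\bibitem{MU} T.~Matsuta and T.~Uyematsu, ``Non-asymptotic bounds and a general
formula for the rate-distortion region of the successive refinement problem,''
arXiv:1802.07458, 2018.
\bibitem{GW} R.~M.~Gray and A.~D.~Wyner, ``Source coding for a simple
network,'' Bell Syst. Tech. J., vol.53, no.9, pp.1681--1721, 1974.
\bibitem{Rim} B.~Rimoldi, ``Successive refinement of information:
characterization of the achievable rates,'' IEEE Trans. Inf. Theory, vol.40,
no.1, pp.253--259, 1994.
\bibitem{WCZCP} J.~Wang, J.~Chen, L.~Zhao, P.~Cuff, and H.~Permuter, ``A
random variable substitution lemma with applications to multiple description
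coding,'' arXiv:0909.3135, 2009.
\bibitem{GK} P.~G\'acs and J.~K\"orner, ``Common information is far less than
mutual information,'' Probl. Control Inf. Theory, vol.2, no.2, pp.149--162,
1973.
\bibitem{Muc} An.~A.~Muchnik, ``On common information,'' Theor. Comput. Sci.,
vol.207, pp.319--328, 1998.
\bibitem{LE1} C.~T.~Li and A.~El~Gamal, ``Extended Gray--Wyner system with
complementary causal side information,'' arXiv:1701.03207, 2017.
\bibitem{MR} R.~Matveev and A.~Romashchenko, ``Beyond mutual information:
extension profiles and shape functions of random variable pairs,''
arXiv:2606.23849, 2026.
\bibitem{Kor} J.~K\"orner, ``The concept of single-letterization in
information theory,'' in Open Problems in Communication and Computation,
Springer, 1987.
\bibitem{Li} C.~T.~Li, ``First-order theory of probabilistic independence and
single-letter characterizations of capacity regions,'' arXiv:2108.07324, 2021.
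\bibitem{Han} T.~S.~Han, Information-Spectrum Methods in Information Theory,
Springer, 2003.
\bibitem{Spe} E.~Sperner, ``Ein Satz \"uber Untermengen einer endlichen
Menge,'' Math. Z., vol.27, pp.544--548, 1928.
\bibitem{Ber} J.~M.~Berger, ``A note on error detection codes for asymmetric
channels,'' Inf. Control, vol.4, pp.68--73, 1961.
\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The
communication complexity of correlation,'' IEEE Trans. Inf. Theory, vol.56,
no.1, pp.438--449, 2010.
\bibitem{LE2} C.~T.~Li and A.~El~Gamal, ``Strong functional representation
lemma and applications to coding theorems,'' IEEE Trans. Inf. Theory, vol.64,
no.11, pp.6967--6978, 2018.
\bibitem{BL} J.~Benaloh and J.~Leichter, ``Generalized secret sharing and
monotone functions,'' Proc. CRYPTO '88, pp.27--35, 1990.
\bibitem{CMRSV} A.~Chernov, An.~Muchnik, A.~Romashchenko, A.~Shen, and
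N.~Vereshchagin, ``Upper semi-lattice of binary strings with the relation
`$x$ is simple conditional to $y$','' Theor. Comput. Sci., vol.271,
pp.69--95, 2002.
\bibitem{CFI} J.-Y.~Cai, M.~F\"urer, and N.~Immerman, ``An optimal lower bound
on the number of variables for graph identification,'' Combinatorica, vol.12,
no.4, pp.389--410, 1992.
\end{thebibliography}
\end{document}
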